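# Gaussian Process Priors and Optimal Active Learning on Arbitrary Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active learning of a smooth decision boundary needs far fewer labels than passive learning if the learner may query arbitrary points or if the data have a regular density. It has remained open which rates survive when queries are confined to a pool drawn from an arbitrary distribution. We determine these rates for targets drawn from the standard Gaussian process priors. For a Matérn prior of smoothness $\nu>1$ on $[0,1]^d$, $d\ge2$, the optimal number of labels for expected error $\varepsilon$ is
$$\varepsilon^{-\max\{(d-1)/\nu,\;d/(d+2)\}+o(1)} .$$
The upper bound holds for every data distribution. The lower bound holds already for the uniform distribution with membership queries. For the squared-exponential prior, every pool of $n$ points can be labeled without a mistake, with probability $1-\delta$, from $\delta^{-d/2}\,\mathrm{polylog}(n/\delta)$ labels, and the exponent $d/2$ is optimal.

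## 1 Introduction

Choosing which examples to label can greatly reduce the cost of learning. An $\alpha$-smooth boundary in $d$ dimensions can be located to accuracy $\varepsilon$ with about $\varepsilon^{-(d-1)/\alpha}$ labels [11, 19], saving a factor $1/\varepsilon$ over passive learning. The algorithms behind this rate run binary searches along lines, so they need labels at points of their own choosing. Pool-based guarantees instead assume a regular density [22] or carry a disagreement coefficient that can erase the savings [24]. Some assumption is unavoidable, since even a halfspace can force a learner to query its whole pool [12].

The Bayesian approach places the assumption on the target and leaves the data unrestricted. It is widely used with Gaussian process priors [17], but its guarantees are limited. Query by Committee has been analyzed for linear classifiers on nearly uniform data [14]. For arbitrary data, the general bound is $o(1/\varepsilon)$ labels, and it requires finite VC dimension [23]. To our knowledge, the optimal distribution-free label complexity was not known for any of the standard nonparametric priors. We determine it for Matérn and squared-exponential priors. It agrees with the label complexity of a learner that has uniform data and membership queries.

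Formally, let $d\ge2$ and let $G$ be a centered Gaussian process on $\mathcal X=[0,1]^d$ with continuous paths and $\operatorname{Var}G(x)\ge1$. The label of $x$ is $y(x)=\operatorname{sign}G(x)$. The learner knows the law of $G$ and receives a finite *pool* $X\subset\mathcal X$ that is independent of $G$. It adaptively queries labels of pool points and outputs predictions $\hat y$. If the pool is sampled from a distribution $P$, we measure
$$\operatorname{err}_P(\hat y)=P\{x:\hat y(x)\neq y(x)\}.$$

The obstacle on a general pool is a *hidden label change*. Each point of a set $S$ may be very likely positive, although one of them is probably negative. We control such changes through one inequality. Given any labels, the posterior $\mu$ of the values $g=(G(x))_{x\in X}$ is log-concave. Hence so is $F(t)=\mu(\min_S g\ge t)$, and for $h,\eta>0$,
$$F(-\eta h)\,F(h)^{\eta}\;\le\;F(0)^{1+\eta}\;\le\;F(0).\tag{1}$$
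If a margin $h$ on $S$ has even a tiny posterior probability, then label changes that are much shallower than $h$ are unlikely. Smoothness lets us find the deeper ones with few queries. If such a margin is implausible for both signs and $G$ varies little on $S$, then $|G|$ is small on $S$, and we examine $S$ at a finer scale. Appendix A compares this approach with earlier work.

Our results have three restrictions. They hold on average over a correctly specified prior. The dimension $d$ is fixed, and we do not address running time. Labels are noise-free or have bounded noise, which excludes logistic and probit likelihoods. Throughout, $C,c>0$ are constants that may depend on $d$, the smoothness and the prior, but never on the pool or on $P$. The notation $\tilde O$ also hides powers of $\log(1/\varepsilon)$.

**Contribution.** We prove (i) a label complexity bound for every smooth Gaussian process prior that depends on neither the size nor the geometry of the pool; (ii) exact labeling of every pool with polylogarithmically many queries for analytic priors; and (iii) matching lower bounds. Together they show that smoothness beyond $\nu=d+1-2/d$ no longer improves the rate of the expected error.

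## 2 Patches

We first describe the groups of pool points on which the learner operates. Let $\mathcal F$ be a class of real functions with $\mathcal F=-\mathcal F$.

**Definition 1.** Let $h>0$, $A\ge1$ and $\kappa\ge1/2$. A finite set $S$ is an *$(h,A,\kappa)$-patch* for $\mathcal F$ if

1. $\max_S g-\min_S g\le h$ for all $g\in\mathcal F$, and
2. for every $\eta\in(0,1]$ there is $B\subseteq S$ with $|B|\le A\eta^{-\kappa}$ such that $\min_B g\le\min_S g+\eta h$ for all $g\in\mathcal F$.

By the first condition, a function that changes sign on a patch is small on all of it. By the second, a few points detect every sign change that is not shallow.

**Smooth functions.** For $\alpha>1$ let $k_\alpha=\lceil\alpha\rceil-1$. We write $\|g\|_\alpha\le R$ if all partial derivatives of $g$ of order at most $k_\alpha$ are bounded by $R$ on $\mathcal X$, and those of order $k_\alpha$ are $(\alpha-k_\alpha)$-Hölder with constant $R$. Put $\beta=\min\{\alpha,2\}$.

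**Proposition 2.** *There is $A=A(d,\alpha)$ with the following property. Let $Z$ be a finite subset of an axis-parallel cube in $\mathcal X$ of side $r$, and let $H=Rr^\alpha$. Then $Z$ can be partitioned into at most $A$ sets that are $(2^{-\alpha-1}H,A,d/\beta)$-patches for*
$$\{g:\ \|g\|_\alpha\le R,\ |g|\le H\text{ on }Z\}.$$

These functions can vary by about $Rr\gg H$ across the cube, so dividing it into a bounded number of subcubes does not suffice. The proof changes coordinates in a way that depends on $Z$ and gives all of them bounded derivatives relative to $H$.

**Polynomials.** For analytic priors we need the dependence on the degree to be polynomial.

**Proposition 3.** *Let $Z\subset\mathbb R^d$ have at most $n$ points, let $k\ge2$ and $H>0$, and set $A=(k\ln(4n))^{C}$ for a suitable $C=C(d)$. Then $Z$ can be partitioned into at most $A$ sets that are $(H/4,A,d/2)$-patches for the polynomials $g$ of degree at most $k$ with $|g|\le H$ on $Z$.*

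## 3 Hidden Label Changes

We now decide whether a patch has a constant label. A probability measure $\mu$ on $\mathbb R^X$ is *log-concave* if
$$\mu(tK+(1-t)K')\ge\mu(K)^t\mu(K')^{1-t}$$
for all convex sets $K,K'$ and $t\in(0,1)$. Gaussian measures have this property [9], and conditioning on a convex set preserves it. All our measures satisfy $\mu(g(x)=0)=0$, so ties can be ignored.

**The test.** Fix $L\ge1$ and $p\in(0,1]$. The test of an $(h,A,\kappa)$-patch $S$ for the label $+1$ has three steps.

1. If $\mu(\min_S g\ge h)<e^{-L}$, *reject*.
2. Let $x\in S$ maximize $\mu(g(x)<0)$. If this probability is at most $p$, *accept*.
3. Query $x$ and condition $\mu$ on the answer. If the answer is negative, *reject*. Otherwise return to step 2.

The test for the label $-1$ uses $-g$ in place of $g$. An answer of probability zero ends the procedure.

**Theorem 4.** *Let $\mu$ be log-concave and supported on $\mathcal F$, and let $S$ be an $(h,A,\kappa)$-patch for $\mathcal F$.*

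*(a) If $\mu(\min_S g\ge h)\ge e^{-L}$ and $p^*=\max_{x\in S}\mu(g(x)<0)$, then*
$$\mu(\min_S g<0)\le 2L\,(2Ap^*)^{1/(1+\kappa)} .$$

*(b) Whatever the answers, the test makes at most $12AL\,p^{-\kappa/(1+\kappa)}$ queries.*

Part (a) replaces a union bound over $S$. Neither $|S|$ nor the dimension of the prior appears in it.

## 4 Patches and Label Complexity

We combine the last two sections into a learner that works from coarse to fine scales. Its parameters are levels $H_0>\dots>H_J$, thresholds $p_0,\dots,p_{J-1}$ and a number $L$. It uses a log-concave measure $\pi$ on $\mathbb R^X$, supported on a symmetric class $\mathcal G$ of functions bounded by $H_0$.

**The learner.** It maintains a convex set $K$, initially $\mathbb R^X$, and runs all tests with $\mu=\pi(\cdot\mid K)$. Every answer is added to $K$ as a sign constraint. Set $Z_0=X$. For $j=0,\dots,J-1$:

1. Partition $Z_j$ into $(H_{j+1}/2,A,\kappa)$-patches for $\{g\in\mathcal G:|g|\le H_j\text{ on }Z_j\}$.
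2. Test each patch $S$ with threshold $p_j$ for the label $+1$ and, after a rejection, for $-1$. If a test accepts, give its label to all of $S$.
3. If both tests reject, put $S$ into $Z_{j+1}$ and add the constraint $\max_S|g|\le H_{j+1}$ to $K$.

Points of $Z_J$ receive the label $+1$. If $\pi(K)$ ever becomes zero, the learner halts and labels the remaining points arbitrarily.

We call $G$ *$\alpha$-smooth* if $\|G\|_\alpha<\infty$ almost surely.

**Theorem 5.** *Let $G$ be $\alpha$-smooth with $\alpha>1$, and let $\varepsilon\in(0,1/2)$. For every finite pool $X$, the learner with suitable parameters makes*
$$\tilde O\big(\varepsilon^{-(d-1)/\alpha}+\varepsilon^{-d/(d+2)}\big)$$
*queries in expectation and satisfies $\Pr(\hat y(x)\ne y(x))\le\varepsilon$ for every $x\in X$.*

A point reaches level $j$ with probability $O(H_j)$, so the threshold $p_j\approx\varepsilon/H_j$ suffices there. With $H_j\approx2^{-j\alpha}$, about $2^{j(d-1)}$ patches are tested at that level. The two terms of the bound are the costs of the finest and the coarsest level.

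We call $G$ *analytic* if there are centered Gaussian random polynomials $G_k$ of degree at most $k$ with $\sup_x\mathbb E|G(x)-G_k(x)|^2\le Ce^{-ck}$.

**Theorem 6.** *Let $G$ be analytic and $\delta\in(0,1/2)$. For every pool of $n\ge2$ points, the learner with suitable parameters makes at most $C\delta^{-d/2}\log^C(n/\delta)$ queries. With probability at least $1-\delta$, it labels the entire pool correctly.*

**Examples.** The Matérn process with parameter $\nu$ has spectral density proportional to $(\ell^{-2}+|\omega|^2)^{-\nu-d/2}$. It is $\alpha$-smooth for every $\alpha<\nu$, and its reproducing kernel Hilbert space (RKHS) is the Sobolev space of order $\nu+d/2$, with an equivalent norm [21].

The squared-exponential process has covariance $e^{-|x-x'|^2/2\ell^2}$. Multiplying it by $e^{|x|^2/2\ell^2}$ changes no label and gives the process
$$\sum_{q\in\mathbb N_0^d}\xi_q\,\frac{x^q}{\ell^{|q|}\sqrt{q!}},\qquad \xi_q\text{ independent standard normal}.\tag{2}$$
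We always use this form. It is analytic, it is $\alpha$-smooth for every $\alpha$, and its RKHS contains all polynomials.

**From pools to distributions.** Predicting by the nearest pool point extends both theorems to new data.

**Corollary 7.** *Let $G$ be $\alpha$-smooth with $\alpha>1$, and let $P$ be any unknown distribution on $\mathcal X$.*

*(a) With $O(\varepsilon^{-d-1})$ unlabeled points, the number of queries in Theorem 5 suffices for $\mathbb E\operatorname{err}_P\le\varepsilon$.*

*(b) If $G$ is also analytic, then $O((\varepsilon\delta)^{-d-1})$ unlabeled points and $C\delta^{-d/2}\log^C(1/(\varepsilon\delta))$ queries suffice for $\Pr(\operatorname{err}_P>\varepsilon)\le\delta$.*

*(c) Suppose that labels are flipped independently, each with probability at most $1/2-\gamma$, and that unlabeled data are unlimited. Then the guarantee in (a) holds with $O(\gamma^{-2}\log(1/\varepsilon))$ times as many queries.*

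## 5 Optimality

The lower bounds apply to a stronger learner, which may be randomized and may query any point of $\mathcal X$.

**Theorem 8.** *Let $P$ be uniform on $\mathcal X$, and consider a learner that makes at most $m$ membership queries in expectation, where $m\ge1$.*

*(a) If $G$ has $C^2$ paths and its RKHS contains the polynomials of degree at most two, then*
$$\Pr(\operatorname{err}_P\ge c/m)\ge c\,m^{-2/d}.$$

*(b) If $G$ is a Matérn process with $\nu>1$, then $\mathbb E\operatorname{err}_P\ge c\,m^{-\nu/(d-1)}$.*

Part (b) is the cost of tracing the boundary. Part (a) is the cost of finding small components of a class. A component of radius $\rho$ occurs with probability about $\rho^2$ and takes about $\rho^{-d}$ queries to find.

**Corollary 9.** *In the worst case over $P$, the optimal expected number of labels for expected error $\varepsilon$ is*

- *$\varepsilon^{-\max\{(d-1)/\nu,\,d/(d+2)\}+o(1)}$ for a Matérn prior with $\nu>1$, and*
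- *$\varepsilon^{-d/(d+2)}$, up to logarithmic factors, for the squared-exponential prior.*

*For the squared-exponential prior and $\varepsilon\le\delta^{d/2}$, the optimal number of labels for $\Pr(\operatorname{err}_P>\varepsilon)\le\delta$ is $\delta^{-d/2}$, up to powers of $\log(1/\varepsilon)$. The same rates hold for uniform $P$ with membership queries.*

## 6 Discussion and Conclusion

Under these priors, neither a regular density nor the freedom to synthesize queries is needed for the optimal rate. Every pool splits into few patches at each scale, and log-concavity prevents the target from hiding label changes inside them. For the squared-exponential prior, typical and expected performance differ sharply. At fixed confidence the error after $m$ labels is at most $C\exp(-m^c)$. The expected error is of order $m^{-1-2/d}$ up to logarithms, because rare small components dominate it.

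We have not determined the optimal power of the logarithm in Theorem 6, or the optimal rate at fixed confidence for very smooth Matérn priors. An efficient construction of the patches and an extension to logistic noise are also left open.

---

**Organization of the Appendix**

**A – Related Work** places the results in the literature and credits the techniques.

**B – Proofs** treats Propositions 2 and 3 (B.1, B.2), Theorems 4 to 6 (B.3 to B.5), Corollary 7 (B.6), and Theorem 8 with Corollary 9 (B.7).

## A Related Work

Korostelev [19] and Castro and Nowak [11] established the minimax rates for boundaries that are graphs of smooth functions. Locatelli et al. [8] made them adaptive to the smoothness. All three choose query points freely. For pools, Wang [22] bounds the disagreement coefficient under regularity conditions on the density, and Zhu and Nowak [24] obtain minimax rates up to that coefficient. These guarantees hold for every target and cover more general noise. Ours average over the target and hold for every distribution.

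Balcan et al. [3] show that VC classes can be learned with $o(1/\varepsilon)$ labels at a target-dependent rate. Yang et al. [23] prove the Bayesian counterpart, using the same criterion as Theorem 5. Greedy strategies are competitive with the best strategy for a given pool [12, 18], but this does not bound the number of labels that the best strategy needs. Level set estimation for Gaussian processes [15] observes function values, whereas our learner sees only signs. Black et al. [6] treat arbitrary pools for halfspaces with few possible directions, and Sharma [20] studies when pools can replace membership queries.

Several of our tools are classical. Shrinking a band around the boundary is the principle of margin-based active learning [2]. Log-concavity of the distribution function of a supremum is a standard device for Gaussian measures [9]. Theorem 4(a) plays the role that the wet part estimate [4] plays for convex bodies of fixed dimension. Projecting a grid onto a set comes from polytope approximation [10, 13], and maximal-determinant nodes come from the theory of polynomial meshes [7]. The rank argument in Proposition 3 follows Alon [1]. Theorem 8(a) is a Bayesian analogue of the cap arguments in [12, 16], and Theorem 8(b) adapts the usual bump construction [11].

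## B Proofs

The two propositions share a construction. Let $V$ be a finite-dimensional space of polynomials, let $Z$ be finite, and let $D$ be the dimension of $V$ restricted to $Z$. Choose nodes $z_1,\dots,z_D\in Z$ that maximize the absolute determinant of the evaluation matrix of a basis of this restriction. Cramer's rule gives $\psi_1,\dots,\psi_D\in V$ such that, on $Z$,
$$|\psi_i|\le1\qquad\text{and}\qquad q=\sum_{i=1}^D q(z_i)\psi_i\quad\text{for all }q\in V.\tag{3}$$

### B.1 Proof of Proposition 2

We use the Yomdin–Gromov lemma [5]:

> Let $\Gamma\subseteq[-1,1]^N$ be a semialgebraic set of dimension at most $d$. Then $\Gamma$ is covered by the images of at most $C$ maps $\phi:(0,1)^d\to\Gamma$ of class $C^2$ whose first and second partial derivatives are bounded by $C$. The constant depends only on $N$, $d$, and the number and degrees of the defining polynomials.

*Coordinates.* Rescale the cube to $[0,1]^d$ and divide all functions by $H$. The derivatives of order $k_\alpha$ now have Hölder constant at most $1$, and $|g|\le1$ on $Z$. Write $g=q+e$, where $q$ is the Taylor polynomial of degree $k_\alpha$ at the origin. Then $e$ and $\nabla e$ are bounded by $C$, and $\nabla e$ is $(\beta-1)$-Hölder with constant $C$. In particular, $|q|\le C$ on $Z$.

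Apply (3) to the polynomials of degree at most $k_\alpha$, and apply the lemma to
$$\Gamma=\{(x,\psi(x)):\ x\in[0,1]^d,\ \psi(x)\in[-1,1]^D\}.$$
For each $x\in Z$, fix one chart $\phi$ and one preimage of $(x,\psi(x))$ under it. These choices do not depend on $g$.

Let $\Phi(x,w)=e(x)+\sum_iq(z_i)w_i$. By (3), the function $u=\Phi\circ\phi$ takes the value $g(x)$ at the preimage of $x$. By the chain rule there is $M=M(d,\alpha)\ge1$ such that, for $z,z+\Delta\in(0,1)^d$,
$$|\nabla u(z)|\le M,\qquad u(z+\Delta)\le u(z)+\nabla u(z)\cdot\Delta+M|\Delta|^\beta.\tag{4}$$

*First condition.* Cut the domain of each chart into cubes of diameter at most $2^{-\alpha-1}/M$. Group the points of $Z$ by chart and cube. There are at most $C$ groups, and $g$ varies by at most $2^{-\alpha-1}$ on each.

*Second condition.* Let $Y$ be the set of preimages of one group, and let $\sigma\in(0,1]$. Take a $\sigma$-net of $[-1,2]^d$ of size at most $C\sigma^{-d}$. Let $B$ contain one nearest point of $Y$ for each net point.

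Fix $g$, and let $z^*$ minimize $u$ on $Y$. Set $M'=2M\sigma^{\beta-2}$ and $a=\nabla u(z^*)/M'$, so that $|a|\le1$. Some net point has the form $z^*-a/2+v$ with $|v|\le\sigma$. Let $z^*+\Delta\in B$ be the point chosen for it. Then $|\Delta+a/2-v|^2\le|a/2-v|^2$, and hence
$$a\cdot\Delta+\tfrac12|\Delta|^2\le2\sigma|\Delta|-\tfrac12|\Delta|^2\le2\sigma^2 .$$
Since $|\Delta|^\beta\le\sigma^\beta+\sigma^{\beta-2}|\Delta|^2$, inequality (4) yields
$$u(z^*+\Delta)\le u(z^*)+M\sigma^\beta+M'\big(a\cdot\Delta+\tfrac12|\Delta|^2\big)\le u(z^*)+5M\sigma^\beta .$$
Choosing $5M\sigma^\beta=2^{-\alpha-1}\eta$ gives $|B|\le C\eta^{-d/\beta}$. ∎

### B.2 Proof of Proposition 3

Assume $H=1$. Apply (3) to the polynomials of degree at most $k$, so that $D\le(k+1)^d$. Every $g$ in the class satisfies $|g(x)-g(x')|\le\sqrt D\,|\psi(x)-\psi(x')|$ for $x,x'\in Z$.

*First condition.* Take a maximal set $x_1,\dots,x_N\in Z$ whose images under $\psi$ are more than $1/(8\sqrt D)$ apart. Assign each point of $Z$ to an $x_i$ whose image is within this distance of its own. Then $g$ varies by at most $1/4$ on each group.

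A volume comparison gives the crude bound $N\le(1+16D)^D$. Therefore $t=\lceil256D^2\ln(2N)\rceil$ is at most $k^C$. The polynomials
$$q_i(x)=\Big(1-\frac{|\psi(x)-\psi(x_i)|^2}{4D}\Big)^{t}$$
satisfy $q_i(x_i)=1$ and $0\le q_i(x_l)\le1/(2N)$ for $l\ne i$. The matrix $(q_i(x_l))$ is strictly diagonally dominant, so the $q_i$ are linearly independent. They have degree at most $2kt$, which gives $N\le(2kt+1)^d\le k^C$.

*Second condition.* Let $S$ be a group and $s=\lceil2\eta^{-1/2}\ln(4n)\rceil$. Let $B\subseteq S$ be the nodes from (3) for the set $S$ and degree $ks$. Then
$$|B|\le(ks+1)^d\le(Ck\ln(4n))^d\eta^{-d/2},$$
and $\max_S|q|\le n\max_B|q|$ for every $q$ of degree at most $ks$.

Let $b=\min_Bg$. On $B$, the polynomial $1+b-g$ takes values in $[-1,1]$. The Chebyshev polynomial $T_s$ therefore satisfies $|T_s(1+b-g)|\le n$ on $S$. Since $\cosh(\sqrt\eta/2)\le1+\eta/4$, we also have
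$$T_s(1+\eta/4)\ge\cosh(s\sqrt\eta/2)\ge2n .$$
As $T_s$ increases on $[1,\infty)$, it follows that $b-g\le\eta/4$ on $S$. ∎

### B.3 Proof of Theorem 4

The sets $K_t=\{g:\min_Sg\ge t\}$ are convex and satisfy
$$\tfrac1{1+\eta}K_{-\eta h}+\tfrac\eta{1+\eta}K_h\subseteq K_0 .$$
This proves (1) for $F(t)=\mu(K_t)$.

(a) Define $\eta$ by $F(0)=e^{-2L\eta}$. Since $F(0)\ge F(h)\ge e^{-L}$, we have $\eta\le1/2$. We may assume $\eta>0$. By (1),
$$F(-\eta h)\le e^{-2L\eta}e^{L\eta}\le e^{-\eta}\le1-\eta/2 .$$
If $\min_Sg<-\eta h$, then $g$ is negative somewhere on the set $B$ of Definition 1. A union bound over $B$ gives $\eta/2\le A\eta^{-\kappa}p^*$, that is,
$$\eta^{1+\kappa}\le2Ap^*.\tag{5}$$
The claim follows from $\mu(\min_Sg<0)=1-e^{-2L\eta}\le2L\eta$.

(b) Suppose that the test passes step 1. A positive answer divides both $F(0)$ and $F(h)$ by $1-p^*$. The hypothesis of (a) therefore persists, and $\eta$ decreases by at least $p^*/(2L)$. Put $\eta_0=p^{1/(1+\kappa)}$.

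By (5) and the convexity of $\eta\mapsto\eta^{-\kappa}$, each positive answer increases $\eta^{-\kappa}$ by at least
$$\kappa\,\eta^{-1-\kappa}\,\frac{p^*}{2L}\ge\frac1{8AL}.$$
Hence at most $8AL\eta_0^{-\kappa}+1$ positive answers occur while $\eta>\eta_0$.

Every query has $p^*>p$, and $\eta$ remains nonnegative. Hence at most $2L\eta_0/p$ positive answers occur afterwards. There is at most one negative answer. Since $\eta_0^{-\kappa}=\eta_0/p=p^{-\kappa/(1+\kappa)}\ge1$, the total is at most $12AL\,p^{-\kappa/(1+\kappa)}$. ∎

### B.4 Proof of Theorem 5

We first analyze the learner when the labels come from $g\sim\pi$. At level $j$, the measure $\pi(\cdot\mid K)$ is supported on the class for which the patches were chosen. Theorem 4 thus applies to every test, whatever the answers. Call a run *sound* if $g\in K$ at all times.

**Lemma 10.** *Suppose that no run performs more than $T$ tests.*

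*(a) The run is unsound with probability at most $Te^{-L}$.*

*(b) For each $x\in X$, the probability that the run is sound and mislabels $x$ is at most*
$$\pi(|g(x)|\le H_J)+\sum_{j<J}p_j\,\pi(|g(x)|\le H_j).$$

*(c) If all $p_j=p$, the probability that the run is sound and mislabels some point of an accepted patch is at most $2TL(2Ap)^{1/(1+\kappa)}$.*

*Proof.* The learner is deterministic, so its states form a finite tree. Let $K_v$ be the set $K$ at the node $v$. It records all earlier answers, so every $g\in K_v$ leads to $v$. Consequently, if each run visits at most $t$ nodes of a family $\mathcal V$, then
$$\sum_{v\in\mathcal V}\pi(K_v)\le t\,\pi\Big(\bigcup_{v\in\mathcal V}K_v\Big).\tag{6}$$
Sound runs that reach a node with $\pi(K_v)=0$ have total probability zero.

(a) The target can leave $K$ only when both tests of a patch $S$ have rejected and $\max_S|g|>H_{j+1}=2h$. The first time this happens, $g$ varies by at most $h$ on $S$. Hence $\min_S(sg)>h$ for some sign $s$. No answer can have caused the test for $s$ to reject. That test therefore rejected in its first step, at a node $v$ with $g\in K_v$ and
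$$\pi\big(K_v\cap\{\min_S(sg)\ge h\}\big)<e^{-L}\pi(K_v).$$
Sum over all such nodes, using (6) with $t=T$.

(b) Consider the nodes at which a patch containing $x$ is accepted at level $j$. A run visits at most one of them. At each, $|g(x)|\le H_j$ almost surely on $K_v$, and the assigned label is wrong on at most a $p_j$-fraction of $K_v$. Now apply (6) with $t=1$. Finally, a sound run with $x\in Z_J$ has $|g(x)|\le H_J$.

(c) Apply Theorem 4(a) at every accepting node, and use (6) with $t=T$. ∎

*Parameters.* We may assume that $\varepsilon$ is small. By Fernique's theorem [9], $\|G\|_\alpha$ has a Gaussian tail. Choose $R=O(\sqrt{\log(1/\varepsilon)})$, $R\ge1$, with $\Pr(\|G\|_\alpha>R)\le\varepsilon^{d+2}$.

Let $\mathcal G$ consist of the restrictions to $X$ of functions with $\|g\|_\alpha\le R$. This set is compact, convex and symmetric. Let $\pi$ be the law of $G|_X$ conditioned on $\mathcal G$. It is log-concave, and $\pi(|g(x)|\le t)\le2t$ for all $x$ and $t>0$. Set
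$$\tau=\frac{\varepsilon}{\log^2(1/\varepsilon)},\qquad H_j=R2^{-j\alpha},\qquad p_j=\frac{\tau}{H_j}.$$
Let $J$ be the first index with $H_J\le\tau$. Then $J=O(\log(1/\varepsilon))$ and $2^J=\tilde O(\varepsilon^{-1/\alpha})$.

At level $j$, divide $Z_j$ among the dyadic cubes of side $2^{-j}$ and apply Proposition 2 in each cube. This gives the required patches with $\kappa=d/\beta$. The number of tests is at most $T=2A2^{Jd}=\tilde O(\varepsilon^{-d})$. Choose $L=O(\log(1/\varepsilon))$ with $Te^{-L}\le\varepsilon^{d+2}$.

*Error.* By Lemma 10 and the choice of $R$, each point is mislabeled with probability at most $2\varepsilon^{d+2}+2\tau(J+1)\le\varepsilon$.

*Queries.* By Theorem 4(b), a test at level $j$ costs $\tilde O((H_j/\tau)^{d/(d+\beta)})$ queries. No run therefore makes more than $\tilde O(\varepsilon^{-d-1})$ queries. Runs that are unsound or have $G|_X\notin\mathcal G$ contribute $O(1)$ to the expectation.

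Fix one pool point $x_Q$ in each dyadic cube $Q$ that meets $X$. Suppose that a sound run tests a patch in $Q$ at level $j$. Then $|g|\le H_j$ at some pool point of $Q$, so
$$|g(x_Q)|\le H_j+dR2^{-j}\le(d+1)R2^{-j}.$$
This event has probability $\tilde O(2^{-j})$. Sound runs thus contribute at most
$$\sum_{j<J}\tilde O\Big(2^{j(d-1)}(H_j/\tau)^{d/(d+\beta)}\Big)=\tilde O\big(\varepsilon^{-(d-1)/\alpha}+\varepsilon^{-d/(d+\beta)}\big).$$
Here we bounded a geometric sequence by its terms at $j=0$ and $j=J$.

For $\alpha\ge2$ this is the claim. For $\alpha<2$ we have $\alpha\le d^2-d$, which is equivalent to $d/(d+\alpha)\le(d-1)/\alpha$. The first term then dominates. ∎

### B.5 Proof of Theorem 6

For every $t>0$, the signs of $G$ and $G_k$ differ somewhere on $X$ with probability at most $n(t+Ce^{-ck}/t^2)$. With $t=\delta/(8n)$ and $k=\lceil C\log(n/\delta)\rceil$, this is at most $\delta/4$. We may also assume $1/4\le\operatorname{Var}G_k(x)\le C$.

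Choose $R=C\sqrt{\log(n/\delta)}$ so that $\Pr(\max_X|G_k|>R)\le\delta/4$. Let $\mathcal G$ consist of the restrictions to $X$ of polynomials of degree at most $k$ that are bounded by $R$ on $X$. Let $\pi$ be the law of $G_k|_X$ conditioned on $\mathcal G$. Then $\pi(|g(x)|\le t)\le4t$.

Set $H_j=R2^{-j}$, and let $J$ be the first index with $H_J\le\delta/(32n)$. At each level apply Proposition 3 to all of $Z_j$. Then $\kappa=d/2$ and there are at most $T=2AJ$ tests. Choose $L=\ln(8T/\delta)$ and a common threshold $p$ with
$$2TL(2Ap)^{2/(d+2)}=\delta/4 .$$

Under $\pi$, a mistake requires one of three events.

- The run is unsound. By Lemma 10(a), this has probability at most $\delta/8$.
- The run is sound and mislabels a point of an accepted patch. By Lemma 10(c), this has probability at most $\delta/4$.
- Some pool point has $|g(x)|\le H_J$. This has probability at most $4nH_J\le\delta/8$.

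Together with the two approximation steps, the failure probability is at most $\delta$. The quantities $A,T,L$ are bounded by powers of $\log(n/\delta)$. By Theorem 4(b), every run makes at most
$$12TAL\,p^{-d/(d+2)}\le C\delta^{-d/2}\log^C(n/\delta)$$
queries. ∎

### B.6 Proof of Corollary 7

Draw a pool of $n$ points from $P$. Let $x\sim P$ be a test point and $x'$ its nearest pool point. Divide $\mathcal X$ into $O(\rho^{-d})$ cubes of side at most $\rho$. Since $t(1-t)^n\le1/n$ on $[0,1]$, the cube of $x$ contains no pool point with probability $O(\rho^{-d}/n)$.

For fixed $x,x'$, the probability that $y(x)\ne y(x')$ is proportional to the angle between $G(x)$ and $G(x')$ in $L^2$. Both have norm at least one, so this probability is at most
$$C\|G(x)-G(x')\|_{L^2}\le C|x-x'|.$$
With $n=\lceil\rho^{-d-1}\rceil$, we obtain $\Pr(y(x)\neq y(x'))=O(\rho)$ over all the randomness.

(a) Take $\rho=c\varepsilon$. Conditionally on the pool and on $x$, apply Theorem 5 with $\varepsilon/2$ at the point $x'$.

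(b) Take $\rho=c\varepsilon\delta$. By Markov's inequality, the nearest neighbor rule with correct pool labels has error above $\varepsilon$ with probability at most $\delta/2$. Apply Theorem 6 with $\delta/2$.

(c) By continuity, there is a radius such that, with probability at least $1-\varepsilon^{d+2}$, the sign of $G$ is constant within that radius of each pool point. Almost surely, each of these balls has positive $P$-measure. Replace every query by a majority vote over $C\gamma^{-2}\log(1/\varepsilon)$ fresh sample points from the corresponding ball.

Every run makes $\tilde O(\varepsilon^{-d-1})$ queries. By Hoeffding's inequality, all votes are correct except with probability $O(\varepsilon^{d+2})$. This event changes the expected error by $O(\varepsilon^{d+2})$ and the expected number of votes by $O(1)$. ∎

### B.7 Proof of Theorem 8 and Corollary 9

Let $b_1,\dots,b_l$ be smooth functions in the RKHS $\mathbb H$ of $G$, and suppose that $\|\sum a_ib_i\|_{\mathbb H}^2\le\sum a_i^2$ for all coefficients $a_i$. Subtracting $\sum b_i\otimes b_i$ from the covariance of $G$ leaves a positive semidefinite kernel. We may therefore write
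$$G=G'+\sum_i\xi_ib_i,\tag{7}$$
where the $\xi_i$ are independent standard normal variables and $G'$ is an independent Gaussian process with the same path regularity as $G$.

*Part (a).* Apply (7) to small multiples of $1,x_1,\dots,x_d$ and $|x|^2$. This gives
$$G(x)=U(x)-a\cdot x-b,$$
where $(a,b)$ is a nondegenerate Gaussian vector independent of $U$. The function $U$ contains an independent Gaussian multiple of $|x|^2$. Hence, for some $M\ge1$, the following event has positive probability:
$$|U|\le M,\qquad|\nabla U|\le M,\qquad I\preceq\nabla^2U\preceq MI\quad\text{on }\mathcal X.\tag{8}$$
The event $\{\min G>0\}$ also has positive probability.

For each random seed of the learner, consider the run in which all answers are positive. This is the actual run whenever $\min G>0$. By Markov's inequality, it makes at most $Cm$ queries for at least half of the seeds. Fix such a seed, and let $E\subseteq\mathcal X$ be the set that this run labels negative. If $\operatorname{vol}(E)\ge2^{-d-3}$, the error is at least $2^{-d-3}$ on $\{\min G>0\}$, which suffices. So assume that $\operatorname{vol}(E)<2^{-d-3}$.

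Let $\rho=c\,m^{-1/d}\le1/4$. Let $Y$ be the set of $z\in[1/4,3/4]^d$ such that

- $z$ is more than $2\rho$ away from every query of this run, and
- $E$ covers at most half of the ball of radius $\rho/\sqrt M$ around $z$.

For small $c$, the first requirement removes volume at most $2^{-d-1}$. By Fubini's theorem and Markov's inequality, the second removes at most $2\operatorname{vol}(E)$. Thus $\operatorname{vol}(Y)\ge2^{-d-2}$.

Fix $U$ satisfying (8). For $(z,t)\in Y\times[\rho^2,2\rho^2]$, set
$$a=\nabla U(z),\qquad b=U(z)-a\cdot z+t .$$
This map is injective, has Jacobian $\det\nabla^2U(z)\ge1$, and takes values in a bounded set depending only on $M$ and $d$. Its image therefore has probability at least $c\rho^2$. On that image,
$$-2\rho^2+\tfrac12|x-z|^2\le G(x)\le-\rho^2+\tfrac M2|x-z|^2 .$$
All answers are then positive, while $G$ is negative on the ball of radius $\rho/\sqrt M$ around $z$. So the error is at least $c\rho^d$ with probability at least $c\rho^2$, as claimed.

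*Part (b).* Let $N=\lceil Cm^{1/(d-1)}\rceil$ with $C$ large, and let $r=1/N$. Fix a smooth function $\chi$ that is supported in $(0,1)^{d-1}\times(-1,2)$ and equals one on $[1/3,2/3]^{d-1}\times[0,1]$. For $q\in\{0,\dots,N-1\}^d$ define
$$b_q(x)=c_0r^\nu\chi(x/r-q).$$
The supports have bounded overlap. For integer $s\ge0$, the Sobolev norm therefore satisfies
$$\Big\|\sum a_qb_q\Big\|_{H^s(\mathbb R^d)}^2\le C_s\,c_0^2\,r^{2\nu+d-2s}\sum a_q^2 .$$
Interpolation extends this bound to $s=\nu+d/2$, where the power of $r$ vanishes. So (7) applies for a small constant $c_0$.

The RKHS contains $x_d-1/2$. Applying (7) separately to a multiple of this function gives constants $M\ge2$ and $c_1>0$ such that, with probability at least $2c_1$,
$$G\le-1\text{ on }\{x_d=0\},\qquad G\ge1\text{ on }\{x_d=1\},\qquad|\partial_dG|\le M-1 .$$
The $C^1$ norm of $\sum\xi_qb_q$ is at most $Cr^{\nu-1}\max_q|\xi_q|$, which tends to zero in probability. For large $N$, the following event thus has probability at least $c_1$: the function $G'$ vanishes somewhere on every vertical segment across the cube, and $|\partial_dG'|\le M$.

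Divide the cube into $N^{d-1}$ vertical columns. By Markov's inequality, with probability at least $c_1/2$ this event holds and at least half of the open columns contain no query. Given $G'$, the seed and all answers, the coefficients $\xi_q$ of the unqueried columns are still independent standard normal variables.

Consider the central part of such a column, which lies above the middle third in each horizontal coordinate. Within it, the set $\{|G'|\le r^\nu\}$ has volume at least $(r/3)^{d-1}r^\nu/M$. At each point of this set, $G-G'$ is conditionally a centered Gaussian with standard deviation at least $c_0r^\nu$. Both labels therefore have conditional probability at least $c$. Summing over the unqueried columns gives
$$\mathbb E\operatorname{err}_P\ge c\,r^\nu\ge c\,m^{-\nu/(d-1)}.\qquad∎$$

*Corollary 9.* The upper bounds follow from Corollary 7, letting $\alpha$ approach $\nu$ in the Matérn case.

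Theorem 8(a) applies to the process (2) and to Matérn processes with $\nu>2$. It gives $\mathbb E\operatorname{err}_P\ge c\,m^{-(d+2)/d}$. It also shows that $\Pr(\operatorname{err}_P>\varepsilon)\le\delta$ requires $m\ge c\min\{1/\varepsilon,\delta^{-d/2}\}$.

Theorem 8(b) supplies the exponent $(d-1)/\nu$. For $\nu\le2$ this is already the larger of the two exponents, because $(d-1)/2\ge d/(d+2)$ for $d\ge2$. ∎
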